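# Convergence of EM Algorithms With Local M-Steps for the Hidden Two-Color Potts Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Forbes and Fort for Monte Carlo variational EM relies on an M-step that retains the partition function. We ask whether a local substitute, such as a pseudo-likelihood, can offer the same guarantee. We consider the hidden two-color Potts model on a square torus, with known Gaussian noise and an exact E-step. Above the critical value of the spatial parameter, the answer is negative. Among M-steps with a concave criterion and a finite-range, symmetric, unbiased score, only the large-lattice likelihood equation gives convergence on every image. The threshold is sharp: on any compact subcritical parameter range, block pseudo-likelihood with large enough blocks has a Lyapunov function and converges on every image. We also treat Gibbsian-EM with exact expectations and the Mean Field algorithm with a globally optimal E-step, with the noise parameters estimated as well. Both can cycle through any prescribed number of disjoint parameter regions. All counterexamples are constructed images, not typical samples from the model.**

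***Index Terms*—Expectation maximization (EM), hidden Markov random fields, Lyapunov function, phase transition, pseudo-likelihood.**

## I. Introduction

FITTING a hidden Markov random field by the EM algorithm raises two separate difficulties. The E-step needs expectations under the conditional field, and the M-step needs the partition function of the prior. The second difficulty is commonly avoided by replacing the prior likelihood with a product of local conditional probabilities, as in the pseudo-likelihood of [2]. This is done in Gibbsian-EM [3], in the procedures of [4], and in the Mean Field and Simulated Field algorithms [5], [6]. Forbes and Fort [1] take the other route. Their Monte Carlo variational EM (MCVEM) algorithm estimates the partition function by simulation. It is therefore a perturbation of an ascent method, and they prove convergence with the tools of [7]. Their theorem concerns a fixed image and does not assume that the model generated it. They point out that the cheaper algorithms lack such a guarantee, and they report experiments in which Mean Field did not converge. This leaves open whether the guarantee could be extended to a well-chosen local M-step.

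We answer this question for the two-color model with known noise and an exact E-step. We consider all M-steps that maximize a concave criterion whose score is local, symmetric and unbiased (Section II). This class contains the block pseudo-likelihoods of every size (Section III). At any supercritical value of the spatial parameter, either the score is proportional to the large-lattice likelihood score, or there are images on which the iterates oscillate around that value forever. On compact subcritical ranges, in contrast, large blocks give convergence on all images (Section IV). The supercritical range matters in practice: all the estimates reported in [1] for the logo and triangle images lie in it. We then give explicit cycles for idealized forms of the three local algorithms compared with MCVEM in [1], with all five parameters estimated (Section V).

For fully observed fields, pseudo-likelihood estimators are consistent whether or not there is a phase transition [8]; see also [9] and the review [10]. EM with a general estimating equation in the M-step is studied in [11] and [12]. The composite likelihood EM of [13] has an ascent property, but it conditions each term on part of the data, whereas the algorithms considered here condition on the whole image. The closest negative result known to us is [14], where the contrastive divergence update is shown not to be a gradient and is made to cycle by a specially designed regularizer. We know of no earlier characterization of the convergent M-steps. Our proofs borrow three ideas from statistical mechanics. Special observations can place a hidden system at a phase transition [15]. Coexistence can be established by chessboard estimates [16]–[18]. Subcritical correlations are bounded uniformly in the external field [19].

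## II. Hidden Potts Model and Local M-Steps

Let $S=(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$ sites and four neighbors per site. The labels are $z_i\in\{-1,1\}$, and the prior is

$$p_Z(\mathbf z;\beta)=W(\beta)^{-1}e^{\beta U(\mathbf z)},\qquad U(\mathbf z)=\sum_{i\sim j}\mathbb 1\{z_i=z_j\}. \tag{1}$$

The critical value is $\beta_c=\ln(1+\sqrt2)$. Given the labels, the observations are independent and Gaussian, with parameters $\theta=(\mu_+,\sigma_+,\mu_-,\sigma_-)$. Except where $\theta$ is explicitly estimated, we take $\mu_\pm=\pm1$ and $\sigma_\pm=1$ as known. Any two distinct means with a common variance reduce to this case. The conditional field is then

$$\nu_\beta(\mathbf z)\propto\exp\Big(\beta U(\mathbf z)+\sum_i y_iz_i\Big). \tag{2}$$

Distances are in the supremum norm, and $\Lambda_d=[-d,d]^2\cap\mathbb Z^2$. For a function $f$ of finitely many labels, $f_i$ is its translate by $i$. Thus $U=\sum_i u_i$, where $u=\frac12\sum_{j\sim0}\mathbb 1\{z_j=z_0\}$. We write $\langle\cdot\rangle^\pm$ for the plus and minus phases of the prior on $\mathbb Z^2$, and $\bar u(\beta)=\langle u\rangle^+$.

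A *local M-step* is specified by a function $g(\mathbf z;\beta)$ of the labels in a fixed box $\Lambda_R$, with $\beta$ in a compact interval $\mathcal B$. Set

$$G(\mathbf z;\beta)=\sum_{i\in S}g_i(\mathbf z;\beta),\qquad \Phi(\beta,\beta')=\nu_\beta\big(G(\cdot\,;\beta')\big). \tag{3}$$

The algorithm is $\beta^{t+1}=T(\beta^t)$, where $T(\beta)$ maximizes over $\mathcal B$ a primitive of $\Phi(\beta,\cdot)$. Under our assumptions, $\Phi(\beta,\cdot)$ is strictly decreasing. Hence $T$ is continuous, and $T(\beta)$ is the root of $\Phi(\beta,\cdot)$ whenever there is one in $\mathcal B$. Differentiating (2) gives

$$\partial_1\Phi(\beta,\beta')=\operatorname{Cov}_{\nu_\beta}\big(G(\cdot\,;\beta'),U\big). \tag{4}$$

We say that $g$ is *exact at $\beta$* if there is a real $\lambda$ such that, for all $n>4R$ and all $\mathbf z$,

$$G(\mathbf z;\beta)=\lambda\{U(\mathbf z)-N\bar u(\beta)\}. \tag{5}$$

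Since $\bar u=\lim_n N^{-1}(\ln W)'$, the expression in braces is the large-lattice form of the score that MCVEM approximates by simulation.

## III. Pseudo-Likelihood and Mean-Field-Like Algorithms

Fix an integer $b\ge0$ and let $\Lambda=\Lambda_b$. Let $U_\Lambda$ count the agreeing edges with at least one endpoint in $\Lambda$. The *block pseudo-likelihood* M-step uses the score of the conditional prior on $\Lambda$:

$$g=U_\Lambda-\Gamma,\qquad \Gamma(\mathbf z;\beta)=\partial_\beta\ln\sum_{\mathbf z_\Lambda}e^{\beta U_\Lambda(\mathbf z)}. \tag{6}$$

Here $\Gamma$ is the conditional mean of $U_\Lambda$ given the labels adjacent to $\Lambda$. The case $b=0$ is the ordinary pseudo-likelihood.

The three local algorithms compared with MCVEM in [1] have a common form. From the current $\psi=(\theta,\beta)$ and its conditional field $\nu$, they produce random labels $z_i$ and a field $\tilde{\mathbf z}\in[-1,1]^S$. They update $\theta$ by the usual weighted means and variances. They update $\beta$ by solving

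$$\sum_i\mathbb E\Big[\frac{s_i}{2}\Big(z_i-\tanh\frac{\beta's_i}{2}\Big)\Big]=0,\qquad s_i=\sum_{j\sim i}\tilde z_j. \tag{7}$$

We use the following idealized E-steps.

i) *Gibbsian-EM:* $\tilde{\mathbf z}=\mathbf z$ has law $\nu$, and expectations are exact.

ii) *Mean Field:* $\mathbf z$ has law $q$ and $\tilde{\mathbf z}=\mathbb E_q\mathbf z$. Here $q$ is any global minimizer of $\mathrm{KL}(q\|\nu)$ among product laws, as in Step i) of MCVEM.

iii) *Simulated Field:* $\tilde{\mathbf z}$ is one exact draw from $\nu$ and is held fixed in (7). The label $z_i$ has its conditional law under $\nu$ given the neighboring values of $\tilde{\mathbf z}$.

## IV. Convergence and Nonconvergence Theorems

The assumptions, formal statements and proofs are in Appendix I. Here we describe the results and their mechanism.

Assumptions **A1**–**A3** require that $g$ respect color reversal and axis reflections, have mean zero under the prior, and derive from a concave criterion. Suppose that $g$ is not exact at some interior point $\beta^*>\beta_c$ of $\mathcal B$. Theorem 1 provides arbitrarily large images on which the algorithm has a cycle of period two near $\beta^*$. No function can then increase strictly at every nonstationary iteration. Moreover, the iterates fail to converge from all but countably many starting points near $\beta^*$, and the size of the oscillation is bounded below independently of $N$. On a supercritical range, convergence on all images is therefore equivalent to exactness (Corollary 1).

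Theorem 2 shows that $\beta_c$ is the right threshold. On $\mathcal B=[0,\bar\beta]$ with $\bar\beta<\beta_c$, every sufficiently large block size gives convergence on all images. If $\bar\beta>\beta_c$, no block size does.

The image in Theorem 1 is uninformative except for a small motif repeated on a sparse grid. We tune the motif so that the conditional field is balanced between its two phases at $\beta^*$. One phase has more agreeing edges, so a slight increase in $\beta$ selects it. We arrange for the M-step to lower $\beta$ in that phase and to raise it in the other. The algorithm then keeps overshooting $\beta^*$. The main step is to show that such a motif exists for every inexact $g$.

## V. Application to Segmentation Algorithms

For the three algorithms of Section III, a more explicit construction allows all five parameters to be estimated. The image has two homogeneous bands and a bounded number of ambiguous square patches. As $\beta$ increases, each patch is segmented first as a full square, then as a single line, and finally as background. The gray levels in the patch determine where these two changes occur.

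For large $\beta$, the solution of (7) is governed by the number of sites that disagree with most of their neighbors. A line has two such sites, its ends, and the other two states have none. Choosing how many patches form a line in each range of $\beta$ therefore prescribes the next value of $\beta$.

Theorem 3 in Appendix II uses this to realize any map of a finite set into itself. With the E-steps of Section III, Gibbsian-EM and Mean Field follow the map at every iteration. Simulated Field follows it at each iteration with probability as close to one as desired. A cyclic map thus gives nonconvergence of the first two algorithms on an open set of images and starting values.

## VI. Discussion and Future Work

A convergence guarantee valid for every image cannot be extended above $\beta_c$ to any inexact M-step in our class, even when the E-step is exact and the noise is known. This is a statement about which equation is solved. It does not say how that equation should be evaluated, and for two colors $\bar u$ is in fact known explicitly.

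We have not treated more than two colors, the endpoint $\bar\beta=\beta_c$, or typical images. The characterization is proved only for an exact E-step and known noise. Theorem 3 does not cover implementations that stop at a local solution of the mean field equations or use a single Gibbs sweep. Finding the corresponding threshold for a mean field E-step is a natural next question.

## Appendix I
## Convergence and Nonconvergence Theorems

### A. Assumptions

Let $\mathcal B\subset[0,\infty)$ be a compact interval with nonempty interior, let $R\ge1$, and let $n>4R$.

**A1:** The function $g(\mathbf z;\beta)$ depends only on the labels in $\Lambda_R$ and is continuously differentiable in $\beta$. It is invariant under $\mathbf z\mapsto-\mathbf z$ and under reflection in each coordinate axis.

**A2:** For each $\beta\in\mathcal B$, $\langle g(\cdot\,;\beta)\rangle^+=0$, where the phase has parameter $\beta$.

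**A3:** For each $\beta\in\mathcal B$, $\partial_\beta g(\mathbf z;\beta)\le0$ for all $\mathbf z$, with strict inequality for some $\mathbf z$.

The block score (6) satisfies these assumptions with $R=b+1$. Its conditional mean given the labels outside $\Lambda$ is zero, and $-\partial_\beta g$ is the conditional variance of $U_\Lambda$.

### B. Statements

*Theorem 1:* Assume **A1**–**A3** and the known-noise model (2). Let $\beta^*>\beta_c$ be an interior point of $\mathcal B$ at which $g$ is not exact. Let $\delta>0$ be sufficiently small and set $I=[\beta^*-\delta,\beta^*+\delta]$. There exist $\epsilon>0$ and an integer $L$ such that, for every sufficiently large multiple $n$ of $10L$, some image $\mathbf y$ has the following properties.

i) $T$ maps $I$ into itself, has $\beta^*$ as its only fixed point in $I$, and has an orbit of period two in $I$.

ii) For all but countably many $\beta^0\in I$, $\limsup_t|\beta^{t+1}-\beta^t|\ge\epsilon$.

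*Corollary 1:* Assume **A1**–**A3**, model (2), and $\mathcal B\subset(\beta_c,\infty)$. The sequence $\{\beta^t\}_t$ converges for every $n>4R$, every image and every starting value if and only if $g$ is exact at every interior point of $\mathcal B$.

*Theorem 2:* Consider model (2) and the block M-step (6), with $\mathcal B=[0,\bar\beta]$.

i) If $\bar\beta<\beta_c$, there is $b_0$, depending only on $\bar\beta$, with the following property. For all $b\ge b_0$, all $n>4(b+1)$ and all images, the function $V(\beta)=\int_0^\beta(T(s)-s)\,ds$ satisfies

$$V(T(\beta))-V(\beta)\ge\tfrac14(T(\beta)-\beta)^2, \tag{8}$$

and every sequence $\{\beta^t\}_t$ converges to a fixed point.

ii) If $\bar\beta>\beta_c$, then for every $b\ge0$ the conclusions of Theorem 1 hold at all but finitely many $\beta^*\in(\beta_c,\bar\beta)$.

Below, $c$ and $C$ denote positive constants that may change from line to line. We use the standard monotonicity properties of the Ising model, the FKG and Griffiths inequalities, and the random-cluster representation [20], [21]. We also use the sharpness theorem of [22]: for $\beta<\beta_c$, the magnetization at the center of $\Lambda_d$ with plus boundary condition is at most $Ce^{-cd}$.

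### C. Estimates in the Ordered Phase

For finite $D$, write $\langle\cdot\rangle_D^\pm$ and $\langle\cdot\rangle^0_D$ for the prior with $\pm$ and free boundary conditions. Set $z_A=\prod_{i\in A}z_i$. A *contour* is a path of dual edges, each of which separates unequal labels. The next estimates are classical (see, e.g., [23]). We recall the argument to make their uniformity in $\beta$ explicit.

*Lemma 1:* Let $f,f'$ be bounded by one and depend on at most $k$ labels each. The following hold uniformly for $\beta$ in a compact subset of $(\beta_c,\infty)$, with constants that depend only on that set and on $k$.

i) If the support of $f$ is at distance at least $d$ from $D^c$, then $|\langle f\rangle_D^\pm-\langle f\rangle^\pm|\le Ce^{-cd}$.

ii) If the two supports are at distance at least $d$, then $|\langle ff'\rangle^\pm-\langle f\rangle^\pm\langle f'\rangle^\pm|\le Ce^{-cd}$.

iii) If $A\subset\Lambda_{d/2}$ has even cardinality, then $0\le\langle z_A\rangle^+-\langle z_A\rangle^0_{\Lambda_d}\le Ce^{-cd}$.

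iv) On a torus with $n\ge10L$, take $j$ boxes of side $5L$ at mutual distance at least $L$. The prior probability that each contains a contour of diameter at least $L/100$ is at most $(CL^2e^{-cL})^j$.

*Proof:* The dual random-cluster model is subcritical. By [22] and comparison of boundary conditions, a dual path from the center of a box of radius $d$ to its boundary has probability at most $Ce^{-cd}$, whatever the configuration outside. Monotonicity in $\beta$ makes this bound uniform. Contours are dual open paths, so successive conditioning gives iv).

The same bound shows that, under any boundary condition on $\Lambda_d$, an open circuit surrounds $\Lambda_{d/2}$ except with probability $Ce^{-cd}$. Explore from the boundary to couple such a measure monotonically with the wired one. The two configurations then agree inside the outermost such circuit of the smaller configuration. When that circuit exists, they induce the same connections among the points of $A$, which gives iii).

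In infinite volume, the circuit is connected to infinity unless a dual circuit surrounds $\Lambda_{d/2}$. Hence $0\le\langle z_0\rangle^+_{\Lambda_d}-\langle z_0\rangle^+\le Ce^{-cd}$. A monotone coupling of labels and a union bound give i).

For ii), it suffices by linearity to take for $f$ and $f'$ indicators that given sets of labels are all plus. If $D$ is the $(d-1)$-neighborhood of the support of $f$, then

$$\langle f\rangle^+\langle f'\rangle^+\le\langle ff'\rangle^+\le\langle f\rangle^+_D\langle f'\rangle^+ .$$

Apply i). The minus phase follows by symmetry. ∎

### D. Choice of the Motif

A *motif* is a function $w=\exp(\sum_i h_iz_i)$ with $h$ finitely supported. For a local function $f$, define

$$r(w)=\ln\frac{\langle w\rangle^+}{\langle w\rangle^-},\qquad e_f^\pm(w)=\sum_{i\in\mathbb Z^2}\Big\{\frac{\langle wf_i\rangle^\pm}{\langle w\rangle^\pm}-\langle f\rangle^\pm\Big\}.$$

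The series converges absolutely by Lemma 1 ii). These quantities are unchanged when $w$ is multiplied by a positive constant. They are also continuous on the nonzero nonnegative functions $w$ of a fixed finite set of labels. In particular, they extend by continuity to indicators of finite patterns, which are limits of rescaled motifs. Put

$$v(w)=\big(r,\ e_u^+-e_u^-,\ -e_g^+,\ e_g^-\big)(w)\in\mathbb R^4 .$$

Distant motifs contribute additively:

$$v(ww'_j)\to v(w)+v(w')\qquad\text{as }|j|\to\infty. \tag{9}$$

Indeed, for $|i|\le|j|/3$, Lemma 1 ii) factors out $w'_j$ with error $O(e^{-c|j|})$. For $|i-j|\le|j|/3$ it factors out $w$. The remaining terms are $O(e^{-c\min(|i|,|i-j|)})$.

*Lemma 2:* Take $\beta=\beta^*$, and suppose that $g=g(\cdot\,;\beta^*)$ is not exact. Then the finite nonnegative combinations of the vectors $v(w)$ fill $\mathbb R^4$.

*Proof:* Call a local function $x$ *null* if $\sum_i\{x_i(\mathbf z)-x_i(\mathbf z')\}=0$ whenever $\mathbf z$ and $\mathbf z'$ differ at one site. Let $x$ be null and supported in $\Lambda_R$, and let $x(+)$ be its value on the all-plus configuration. Then $\sum_{i\in S}x_i=Nx(+)$ on the torus. On $\mathbb Z^2$, $\sum_{i\in\Lambda_\ell}x_i=|\Lambda_\ell|x(+)+O(\ell)$, so $x(+)=\langle x\rangle^+$. By **A2**, if $g-\lambda u$ were null, (5) would hold. Since $u$ is not null, no nontrivial combination of $u$ and $g$ is null.

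*Step 1: The sum $e_g^++e_g^-$ takes both signs.* As $g$ is not null, there is a pattern $\xi$ on $\Lambda_{2R}$ in which flipping the center changes $\sum_i g_i$ by some $\kappa\ne0$. Reversing the flip gives $-\kappa$, so either sign is available.

Draw a configuration from the plus phase and pack order $\ell^2$ disjoint translates of $\Lambda_{2R}$ into $\Lambda_\ell$. Flip the center of each translate that displays $\xi$. The changes add, $\xi$ has positive probability, and $\langle g\rangle^+=0$. Taking expectations, we find a configuration $\zeta$ with

$$\kappa^{-1}\sum_{i\in\Lambda_\ell}g_i(\zeta)\ge c\ell^2 .$$

Now consider

$$w=\mathbb 1\{\mathbf z=\zeta\text{ on }\Lambda_\ell\}\exp\Big(-\frac{\beta^*}{2}\sum_{i\in\Lambda_\ell,\ j\notin\Lambda_\ell,\ i\sim j}\zeta_iz_j\Big).$$

This is a limit of rescaled motifs. Its exponential factor cancels the interaction across the boundary of $\Lambda_\ell$. Outside the box, the tilted phases are therefore the zero-field phases of the graph $\mathbb Z^2\setminus\Lambda_\ell$.

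By Griffiths' inequalities, their even correlations near a site $i$ lie between those of the full plus phase and those of a free box centered at $i$ and avoiding $\Lambda_\ell$. Since $g$ is even, Lemma 1 iii) shows that the tilted mean of $g_i$ decays exponentially in the distance from $i$ to $\Lambda_\ell$, uniformly in $\ell$. Thus

$$e_g^\pm(w)=\sum_{i\in\Lambda_\ell}g_i(\zeta)+O(\ell).$$

For large $\ell$ this has the sign of $\kappa$, and the same holds for a motif close enough to $w$ after rescaling.

*Step 2: Reduction to an identity.* If the lemma fails, there is a nonzero $a=(a_0,a_1,a_2,a_3)$ with $a\cdot v(w)\le0$ for all motifs. The reversed motif $\bar w(\mathbf z)=w(-\mathbf z)$ satisfies

$$v(\bar w)=\big(-r,\ e_u^--e_u^+,\ -e_g^-,\ e_g^+\big)(w).$$

Adding the inequalities for $w$ and $\bar w$ gives $(a_3-a_2)(e_g^++e_g^-)(w)\le0$. By Step 1, $a_2=a_3$, and both inequalities are then equalities. With $x=a_1u-a_2g$, we obtain

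$$e_x^+(w)-e_x^-(w)=-a_0\,r(w) \tag{10}$$

for all motifs, hence also for all indicators of finite patterns.

*Step 3: Identity (10) forces $x$ to be null.* Let $0\le k\le2R<\ell$. Let $P$ be a pattern that fixes all labels of $\Lambda_\ell$ except those in the corridor $\{k,\dots,\ell\}\times\{0\}$. Put $j=(k,0)$, and let $p^\pm$ be the probability that $z_j=1$ given $P$, in each phase. These probabilities are bounded away from $0$ and $1$. The corridor is a one-dimensional chain with bounded interactions, so $p^+-p^-\to0$ as $\ell\to\infty$, uniformly in $P$.

We claim that $p^+>p^-$. The two conditional laws admit a monotone coupling. The mean of a free label $z_i$ is the mean of $\tanh(\frac{\beta^*}2\sum_{l\sim i}z_l)$, which is strictly increasing in each neighbor. Equality of the two means at a free site therefore implies equality at its neighbors. The free sites form a connected set, so equality at $j$ would imply equality everywhere. This is impossible, because by Lemma 1 ii) the two means tend to $\pm\langle z_0\rangle^+\ne0$ at infinity.

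Let $P_+$ and $P_-$ extend $P$ by $z_j=1$ and $z_j=-1$. Set $E^\pm=e_x^\pm(P_+)-e_x^\pm(P_-)$. Conditioning on $z_j$ gives

$$e_x^\pm(P_+)-e_x^\pm(P)=(1-p^\pm)E^\pm,\qquad e_x^\pm(P_-)-e_x^\pm(P)=-p^\pm E^\pm .$$

Subtracting (10) for $P$ from (10) for $P_+$ and for $P_-$ yields

$$(1-p^+)E^+-(1-p^-)E^-=-a_0\ln\frac{p^+}{p^-},\qquad -p^+E^++p^-E^-=-a_0\ln\frac{1-p^+}{1-p^-}.$$

Multiply these by $p^-$ and $1-p^-$, respectively, and add. This gives

$$(p^--p^+)E^+=a_0\Big\{p^-\ln\frac{p^-}{p^+}+(1-p^-)\ln\frac{1-p^-}{1-p^+}\Big\}.$$

The expression in braces is a Bernoulli divergence and is $O((p^+-p^-)^2)$. Since $p^+\ne p^-$, it follows that $E^+\to0$. Fixing the innermost label of the corridor thus changes $e_x^+$ by $o(1)$.

Now let $\mathbf z$ and $\mathbf z'$ differ only at the origin. Start from their common pattern on $\Lambda_\ell\setminus(\{0,\dots,\ell\}\times\{0\})$. Fix the sites $(0,0),\dots,(2R,0)$ in turn, according to $\mathbf z$ or to $\mathbf z'$. The resulting patterns $Q$ and $Q'$ satisfy $e_x^+(Q)-e_x^+(Q')\to0$.

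Both patterns fix all of $\Lambda_{2R}$, and they differ only at the origin. By the Markov property, they induce the same law on the free labels. Hence

$$e_x^+(Q)-e_x^+(Q')=\sum_i\{x_i(\mathbf z)-x_i(\mathbf z')\}.$$

The right side does not depend on $\ell$, so it vanishes and $x$ is null.

It follows that $a_1=a_2=a_3=0$. Since $r(e^{z_0})>0$, (10) also gives $a_0=0$, a contradiction. ∎

By Lemma 2, $\sum_k t_kv(w^{(k)})=(0,1,1,1)$ for finitely many motifs $w^{(k)}$ and some $t_k\ge0$. Choose an integer $k_0$ with $k_0\,r(e^{z_0})>\sum_k|r(w^{(k)})|$. For $\alpha\in[-1,1]$, multiply together $\lfloor Mt_k\rfloor$ translates of each $w^{(k)}$ and $k_0$ translates of $e^{\alpha z_0}$. Take $M$ large, and then take the translates far apart. By (9), whose error is uniform in $\alpha$, we obtain a continuous family of motifs $w^\alpha$, supported in a fixed box, with

$$r(w^{-1})<0<r(w^{1})\quad\text{at }\beta=\beta^*, \tag{11}$$

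and, for some $\eta>0$ and all $\alpha$,

$$e_u^+-e_u^-\ge\eta,\qquad e_g^+\le-\eta,\qquad e_g^-\ge\eta. \tag{12}$$

By Lemma 1 i) and ii), these quantities are jointly continuous in $(\alpha,\beta)$ when both the phases and $g$ are evaluated at $\beta$. After decreasing $\eta$, we may assume that (12) holds on an interval $I_0=[\beta^*-\delta_0,\beta^*+\delta_0]$ such that $[\beta^*-2\delta_0,\beta^*+2\delta_0]\subset\mathcal B\cap(\beta_c,\infty)$.

### E. Periodic Images

Let $L$ be a large multiple of $32$, and let $n=mL$ with $m$ a multiple of $10$. Divide the torus into $m^2$ square *cells* of side $L$, centered at the points $kL$. Place the field $h$ of $w^\alpha$ in the cell centered at the origin, and extend it by reflection across the sides of the cells. This is the image $\mathbf y$. The conditional field $\nu=\nu_\beta$ is the prior tilted by one reflected copy of $w^\alpha$ per cell. Constants below do not depend on $L$, $m$, $\alpha$ or $\beta\in I_0$.

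We use the chessboard estimate in the following form [16], [18]. Suppose that the torus is tiled by $M$ equal closed squares, with an even number in each direction. Let $\nu$ be a nearest-neighbor Gibbs law invariant under reflection in the lines of sites bounding the tiles; such a law is reflection positive. If $A_1,\dots,A_j$ are events in distinct tiles, then

$$\nu(A_1\cap\dots\cap A_j)\le\prod_{l=1}^j\nu(A_l^{\rm all})^{1/M}, \tag{13}$$

where $A_l^{\rm all}$ is the event that the reflected copy of $A_l$ occurs in every tile.

*Lemma 3:* Let $G=G(\cdot\,;\beta)$. There is $\pi\in[0,1]$, depending on $\beta,\alpha,L,m$, such that

$$m^{-2}\nu(G)=\pi e_g^++(1-\pi)e_g^-+O(e^{-cL}), \tag{14}$$

$$m^{-4}\operatorname{Cov}_\nu(G,U)=\pi(1-\pi)(e_g^+-e_g^-)(e_u^+-e_u^-)+O(e^{-cL}+L^4m^{-2}). \tag{15}$$

At $\beta=\beta^*$, as $L,m\to\infty$, we have $\pi\to1$ if $\alpha=1$ and $\pi\to0$ if $\alpha=-1$.

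*Proof:* *Step 1: Distant cells have the same phase.* Call cell $k$ *bad* if the box $kL+\Lambda_{5L/2}$ contains a contour of diameter at least $L/100$, and *good* otherwise. The boxes indexed by one residue class modulo $5$ tile the torus. The density of $\nu$ with respect to the prior is at most $e^{Cm^2}$. Applying Lemma 1 iv) to every other tile in each direction gives

$$\nu(\text{all cells of the class are bad})\le e^{Cm^2}(CL^2e^{-cL})^{(m/10)^2}.$$

Among any $j$ cells, at least $j/25$ belong to one class. By (13), for large $L$, they are all bad with probability at most $e^{-cLj}$.

Consider the box of a good cell. By planar duality, every square annulus in it of width at least $L/32$ contains a monochromatic circuit around its hole. All monochromatic paths in the box of diameter at least $L/50$ have the same color, since two of opposite colors would be separated by a contour of diameter at least $L/100$. Call this color the *sign* of the cell. Adjacent good cells share such an annulus, so they have the same sign.

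Suppose that two cells are not joined by a path of good cells. Then some set of bad cells, connected through sides or corners, contains or surrounds one of them, or winds around the torus. Summing over these sets bounds the probability by

$$\sum_{j\ge1}C^je^{-cLj}+m^2\sum_{j\ge m}C^je^{-cLj}=O(e^{-cL}).$$

Any two given cells are therefore good and of equal sign, except with probability $O(e^{-cL})$. Let $\pi$ be the probability that cell $0$ is good with sign plus.

*Step 2: Local expectations.* Assign each site $i$ to a cell $k$, using half-open cells. If $|i-kL|\le L/8$, associate with $i$ the annulus $kL+(\Lambda_{L/2}\setminus\Lambda_{L/4})$. Otherwise use $i+(\Lambda_{L/16}\setminus\Lambda_{L/32})$. For large $L$, the first annulus encloses only the motif of cell $k$, and the second neither meets nor encloses a motif.

Condition on the outermost monochromatic circuit in this annulus, when it exists, and on the labels on and outside it. Inside, the law is the prior with constant boundary condition, tilted by the enclosed motif if there is one. Let $f$ be $u$ or $g$, and let $w$ be the motif of cell $k$. By Lemma 1 i) and ii), the conditional mean of $f_i$ is $f_i^\pm+O(e^{-cL})$, where $\pm$ is the color of the circuit and $f_i^\pm=\langle wf_i\rangle^\pm/\langle w\rangle^\pm$. Step 1 now gives

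$$\nu(f_i)=\pi f_i^++(1-\pi)f_i^-+O(e^{-cL}).$$

If $|i-j|>2L$, we can condition on both circuits, and their interiors are then independent. Hence

$$\nu(g_iu_j)=\pi g_i^+u_j^++(1-\pi)g_i^-u_j^-+O(e^{-cL}).$$

Since $f$ is even and reflection invariant, the sum of $f_i^\pm$ over any cell is $L^2\langle f\rangle^++e_f^\pm+O(e^{-cL})$. There are $O(m^2L^4)$ pairs with $|i-j|\le2L$. Summing, using **A2**, and absorbing powers of $L$ into the exponential gives (14) and (15).

*Step 3: Selection of the phase.* Let $A_k^\pm$ be the event that the outermost monochromatic circuit in $kL+(\Lambda_{L/2}\setminus\Lambda_{L/4})$ exists and has color $\pm$. The events $\bigcap_kA_k^+$ and $\bigcap_kA_k^-$ have the same prior probability. Conditioning on all these circuits and using Lemma 1 i), we get

$$\nu\Big(\bigcap_kA_k^-\Big)\le\frac{\nu(\bigcap_kA_k^-)}{\nu(\bigcap_kA_k^+)}\le\big(e^{-r(w^\alpha)}+Ce^{-cL}\big)^{m^2}.$$

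Apply (13) to $j\le m^2$ cells and use Step 1. This yields

$$1-\pi\le\big(e^{-r(w^\alpha)}+Ce^{-cL}\big)^j+Cje^{-cL}.$$

Since $j$ is arbitrary, (11) gives $\pi\to1$ for $\alpha=1$. The case $\alpha=-1$ is symmetric. ∎

### F. Proofs of Theorem 1 and Corollary 1

Fix $\delta\le\delta_0$. We take $L$ large, and then $m$ large. Put $F(\beta)=\Phi(\beta,\beta)$. By (12) and Lemma 3, $F(\beta^*)$ is positive for $\alpha=-1$ and negative for $\alpha=1$. Choose $\alpha$ so that $F(\beta^*)=0$.

The image is bounded independently of $L$ and $m$. Every pattern on a translate of $\Lambda_R$ therefore has $\nu_\beta$-probability bounded below. By **A3** and compactness, there are constants $c_1,C_1>0$ such that

$$c_1N\le-\partial_2\Phi\le C_1N\quad\text{on }I\times\mathcal B.$$

Also, $|F|\le Cm^2$ on $I$ by (14). For large $L$, it follows that $T(\beta)$ is a root of $\Phi(\beta,\cdot)$ within distance $C/L^2\le\delta$ of $\beta$. Moreover,

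$$T(\beta)-\beta=\frac{F(\beta)}{NH(\beta)}\qquad\text{for some }H(\beta)\in[c_1,C_1]. \tag{16}$$

Suppose that $\beta\in I$ and $|F(\beta)|\le\eta m^2/4$. By (12) and (14), $\pi$ is then bounded away from $0$ and $1$. Using (4), (12), (15) and $\partial_2\Phi<0$, we obtain a constant $c_2>0$ such that

$$|F(\beta)|\le\eta m^2/4\quad\Longrightarrow\quad F'(\beta)\le-c_2m^4. \tag{17}$$

Thus $F$ can cross each level in this band only downward. It is positive to the left of $\beta^*$ and negative to the right. The part of $I$ where $|F|\le\eta m^2/4$ is an interval containing $\beta^*$, and on it $|F(\beta)|\ge c_2m^4|\beta-\beta^*|$. Each step points toward $\beta^*$ and has length at most $\delta$. Hence $T(I)\subset I$, and $\beta^*$ is the only fixed point in $I$.

Set $\epsilon=\eta/(4C_1L^2)$. If $|T(\beta)-\beta|<\epsilon$, then (16) places $F(\beta)$ in the band. For large $m$, this gives

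$$|T(\beta)-\beta|\ge\frac{c_2m^2}{C_1L^2}|\beta-\beta^*|\ge3|\beta-\beta^*|.$$

For such $\beta\ne\beta^*$, the point $T(\beta)$ lies on the other side of $\beta^*$ and at least twice as far from it.

In particular, $T(T(\beta))>\beta$ just to the right of $\beta^*$, whereas $T(T(\beta^*+\delta))\le\beta^*+\delta$. So $T\circ T$ has a fixed point in $(\beta^*,\beta^*+\delta]$. This proves i).

If all steps are smaller than $\epsilon$ from some time on, the distance to $\beta^*$ at least doubles at each of them. The sequence must then have reached $\beta^*$ exactly. It remains to show that only countably many starting points do so.

The preimages of $\beta'$ in $I$ are the zeros of the analytic function $\Phi(\cdot,\beta')$. If there were infinitely many, $T$ would be constant on $I$, contrary to the expansion at $\beta^*$. Hence $\bigcup_tT^{-t}(\beta^*)$, with preimages taken in $I$, is countable. This proves ii). ∎

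Theorem 1 gives the necessity in Corollary 1. Conversely, suppose that (5) holds throughout the interior of $\mathcal B$, with coefficient $\lambda(\beta)$. For interior $\beta$, choose a law of full support under which $U$ has mean $N\bar u(\beta)$. By **A3**, the function $\beta'\mapsto\lambda(\beta')\{\bar u(\beta)-\bar u(\beta')\}$ is strictly decreasing. It vanishes at $\beta$, and $\bar u$ is nondecreasing, so $\lambda(\beta')>0$ for $\beta'\ne\beta$. As $\beta$ is arbitrary, $\lambda>0$ throughout the interior. By (4), $\partial_1\Phi\ge0$, so $T$ is nondecreasing. Every sequence of iterates is then monotone and converges. ∎

### G. Proof of Theorem 2

i) By [19, Corollary 1.3], the covariance of two labels in a ferromagnetic Ising model with arbitrary external fields is at most its value in zero field. Combined with [22] and monotonicity, this gives a finite $\chi$, depending only on $\bar\beta$, such that

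$$\sum_j\operatorname{Cov}(z_i,z_j)\le\chi \tag{18}$$

on every box and every torus, for all fields and all $\beta\in\mathcal B$.

We use a standard consequence of the FKG inequality [24]. If one flip changes $f$ by at most $2a$, then both functions $a\sum_jz_j\pm f$ are increasing. With $a'$ defined likewise for $f'$, FKG and (18) give

$$|\operatorname{Cov}(f,z_i)|\le a\chi,\qquad|\operatorname{Cov}(f,f')|\le aa'\chi N, \tag{19}$$

the second bound being on the torus.

Put $\ell=2b+1$. Each edge meets $\ell(\ell+1)$ translates of $\Lambda$, so

$$G=\ell(\ell+1)U-\sum_i\Gamma_i .$$

Let one label adjacent to $\Lambda$ vary continuously in $[-1,1]$, writing each agreement indicator as $(1+z_iz_j)/2$. If $i$ is its neighbor in $\Lambda$, the derivative of $\Gamma$ with respect to that label is

$$\tfrac12\mathbb Ez_i+\tfrac\beta2\operatorname{Cov}(U_\Lambda,z_i),$$

computed under the conditional prior. By (19), its absolute value is at most $\frac12+\bar\beta\chi$. Each site is adjacent to $4\ell$ translates of $\Lambda$, so one flip changes $\sum_i\Gamma_i$ by at most $C\ell$. Since $\operatorname{Var}(U)\ge0$, (4) and (19) give

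$$\partial_1\Phi\ge-C\ell N .$$

Next let $b\ge1$, and condition the prior in $\Lambda$ on the odd sublattice. The even labels become independent. Each contributes at least a positive constant to the variance of $U_\Lambda$ when its neighbor sum is nonzero. That event has probability bounded below, because the site has a neighbor in $\Lambda$. Thus $\partial_\beta\Gamma\ge c\ell^2$ for every boundary condition, and

$$\partial_2\Phi\le-c\ell^2N .$$

Choose $b_0\ge1$ so that $C\ell\le c\ell^2/2$ for $b\ge b_0$. We claim that

$$T(\beta_2)\ge T(\beta_1)-\tfrac12(\beta_2-\beta_1)\qquad\text{for }\beta_1<\beta_2. \tag{20}$$

Otherwise $T(\beta_2)<T(\beta_1)$, and optimality gives $\Phi(\beta_2,T(\beta_2))\le0\le\Phi(\beta_1,T(\beta_1))$. The two derivative bounds give $\Phi(\beta_2,T(\beta_2))>\Phi(\beta_1,T(\beta_1))$, a contradiction.

Let $d=T(\beta)-\beta$. If $d\ge0$, then (20) gives $T(s)-s\ge d-\frac32(s-\beta)$ on $[\beta,\beta+d]$, and integration gives (8). The case $d<0$ is symmetric.

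Since $V$ is bounded, the steps tend to zero. The limit points of $\{\beta^t\}_t$ therefore form an interval of fixed points. If this interval had nonempty interior, some iterate would fall in it and the sequence would be constant from then on, which is absurd. Hence the sequence converges.

ii) Take $n$ large, and consider the sites $j=(-b-1,b)$ and $j'=(b+1,-b)$. They are not neighbors, so the mixed difference of $U$ in $(z_j,z_{j'})$ is zero. Only one translate of $\Gamma$, namely $\Gamma_0$, depends on both labels.

Fix the other boundary labels. Let $\kappa(\beta)$ be the mixed difference of $\ln\sum_{\mathbf z_\Lambda}e^{\beta U_\Lambda}$ in $(z_j,z_{j'})$. By (5) and (6), exactness at $\beta$ requires $\kappa'(\beta)=0$.

Interpolating both labels expresses $\kappa(\beta)$ as $\beta^2/4$ times an integral of covariances of their neighbors in $\Lambda$. These covariances are strictly positive for $\beta>0$, because $\Lambda$ is connected. Thus $\kappa$ is analytic, vanishes at $0$, and is positive for $\beta>0$. Its derivative has finitely many zeros in $\mathcal B$, and Theorem 1 applies at every other point of $(\beta_c,\bar\beta)$. ∎

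## Appendix II
## Application to Segmentation Algorithms

Here all of $\psi=(\theta,\beta)$ is estimated, with $\beta\in[0,\infty)$, and the E-steps are those of Section III.

*Theorem 3:* Let $\tau$ be any map of $\{1,\dots,M\}$ into itself, and let $\epsilon\in(0,1)$. For every sufficiently large even $n$, there exist a nonempty open set of images, a closed box $\Theta_0$ with nonempty interior, and a number $\beta_0$ with the following property. Set

$$\Psi_j=\Theta_0\times[\beta_0+j-\tfrac14,\ \beta_0+j+\tfrac14].$$

From any point of $\Psi_j$, one iteration of Gibbsian-EM or Mean Field ends in the interior of $\Psi_{\tau(j)}$. One iteration of Simulated Field does so with probability at least $1-\epsilon$.

*Proof:* *Step 1: The image.* Set

$$\beta_0=\tfrac12\ln n-M-1,\qquad x_j=e^{2(M+1-\tau(j))},\qquad d_j=\lceil x_j^2+2x_j\rceil .$$

Choose $k\ge3$ with $8e^{-(k-1)/2}\sum_jd_j\le\epsilon$. Only $n$ varies from now on. Let $\Delta=\ln n$, and let $\Theta_0$ be the box of radius $1/n$ around the point $\theta_0$ given by $\mu_\pm=\pm\Delta$ and $\sigma_\pm=1$.

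Divide the torus into a plus band and a minus band, each of height $n/2$. For each $j$, place $d_j$ patches of type $j$ in the minus band. Each patch is a $k\times k$ square, at distance at least five from the other patches and from the plus band. Outside the patches, set $y_i=\pm\Delta+(-1)^{i_1+i_2}$, according to the band. In a patch of type $j$, set $y_i=\lambda_i/(2\Delta)$, where

$$\lambda_i=\begin{cases}(2+2/k)(\beta_0+j+\frac12)&\text{on the bottom row,}\\ (2-2/k)(\beta_0+j-\frac12)&\text{on the top row,}\\ 0&\text{elsewhere.}\end{cases}$$

Allow a perturbation smaller than $n^{-2}$ at each pixel. This defines the open set. All estimates below are uniform over this set and over $\psi\in\bigcup_j\Psi_j$.

In a patch, the log-likelihood ratio of plus to minus is $\lambda_i+o(1)$. Outside the patches, its absolute value is $2\Delta^2+O(\Delta)$, while $\beta=O(\Delta)$. A label outside the patches therefore disagrees with its band with probability at most $e^{-\Delta^2}$, whatever the values of its neighbors in $[-1,1]$. This also applies to $q$, through the mean field equations. The number of patch pixels is bounded, so all three algorithms return $\theta'=\theta_0+O(\Delta^2/n^2)$, which is interior to $\Theta_0$.

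*Step 2: The states of a patch.* When the surrounding labels are minus, a set $A$ of plus labels in a patch has log-weight

$$\sum_{i\in A}\lambda_i-\beta|\partial A|+o(1),$$

where $|\partial A|$ is its edge perimeter. Suppose that $A$ has $a$ sites in the bottom row and $a'$ in the top row. Its log-weight is then

$$\beta_0\big\{(2+2/k)a+(2-2/k)a'-|\partial A|\big\}+O(1).$$

The expression in braces vanishes for the empty set, the bottom row and the full square. We call these three states *special*, and show that the expression is negative for all others.

If $A$ meets every row, then $|\partial A|\ge2k+2\max(a,a')$. The expression is at most zero. Equality requires $a=a'=k$ and that each column meet $A$ in an interval, so $A$ is the full square.

If $A$ misses a row, split it at that row; the two perimeters add. A nonempty upper part has perimeter at least $2a'+2>(2-2/k)a'$. A nonempty lower part has perimeter at least $2a+2\ge(2+2/k)a$, with equality throughout only for the full bottom row.

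All other states thus have log-weight tending to $-\infty$. Up to $o(1)$, the log-weight of the row exceeds that of the empty set by $(2k+2)(\beta_0+j+\frac12-\beta)$. That of the square exceeds that of the row by $(2k-2)(\beta_0+j-\frac12-\beta)$. For $\psi\in\Psi_l$, the best state is therefore the square if $l<j$, the row if $l=j$, and the empty set if $l>j$. Its margin is at least $(k-1)/2-o(1)$.

*Step 3: The E-steps.* Under $\nu$, a patch is in a special state with probability $1-o(1)$. It is in its best state with probability at least $1-2e^{-(k-1)/2}-o(1)$.

For Simulated Field, with probability at least $1-\epsilon$, the draw has every patch in its best state and agrees with the bands elsewhere. Changing one pixel of a special state gives a state that is not special. On this event, each $z_i$ in a patch therefore equals $\tilde z_i$ with probability $1-o(1)$.

For Mean Field, the restriction of $q$ to a patch maximizes expected log-weight plus entropy among product laws, up to $o(1)$. The entropy is at most $k^2\ln2$, so the special states have total mass $1-o(1)$. One of them has mass at least $\frac13-o(1)$, while each of its one-pixel modifications has mass $o(1)$. Since $q$ is a product law, that state has mass $1-o(1)$. The entropy is then $o(1)$, and optimality forces this state to be the best one.

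*Step 4: The update of $\beta$.* For $z=\pm1$ and real $s$,

$$\frac s2\Big(z-\tanh\frac{\beta's}2\Big)=\frac{|s|}{1+e^{\beta'|s|}}-\max(0,-zs). \tag{21}$$

Let $\beta'=\frac12\ln n+O(1)$ and $x=ne^{-2\beta'}$. We first sum the first term on the right of (21). The $4n$ sites along the band boundaries have $|s_i|=2$ and contribute $8x+o(1)$. The homogeneous sites contribute $4x^2+o(1)$. The boundedly many sites in or next to a patch contribute $O(1/\beta')=o(1)$. The errors of probability $e^{-\Delta^2}$ from Step 1 are negligible in these sums.

The sum of $\max(0,-z_is_i)$ over a patch and its neighbors is $4$ for a row and $0$ for the other two special states. For $\psi\in\Psi_l$, Step 3 and the choice of $k$ show that the left side of (7) equals

$$4(x^2+2x-d_l)+\rho,\qquad|\rho|\le\epsilon+o(1).$$

For Simulated Field, this holds on the event described in Step 3.

Since $x_l\ge e^2$, this quantity is positive at $x=x_le^{1/4}$ and negative at $x=x_le^{-1/4}$. The left side of (7) is decreasing in $\beta'$, so its root lies within $1/8$ of $\beta_0+\tau(l)$. ∎
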